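# Disturbance rejection for energy-shaping controlled port-Hamiltonian systems with unknown interconnection and damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We add integral action to a port-Hamiltonian (pH) system without knowing its interconnection or damping matrix. The disturbance is matched and linear in an unknown constant parameter. The undisturbed plant is globally asymptotically stable, with a radially unbounded Hamiltonian. One explicit time-varying controller, which reads only the energy, the passive output and the disturbance regressor, regulates the state of every such plant. Under a rank condition at the equilibrium, the closed loop is globally asymptotically stable and the control converges to the disturbance. This controller contains a gain that grows with time. A second controller also rejects the unmatched disturbances of Ferguson, Donaire, Ortega and Middleton, under their minimum and detectability conditions. It needs the Hamiltonian, one block of the system matrix, and a regressor or growth bound for the matched uncertainty. Finally, we show that no locally Lipschitz time-invariant controller achieves the first stability result, and that no continuous controller extends it to unmatched disturbances.

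## I. INTRODUCTION

Energy shaping turns a plant into a pH system whose Hamiltonian has a minimum at the desired equilibrium [1]. The designer chooses this Hamiltonian and therefore knows it. The interconnection and damping matrices are much less certain, since they contain friction and other physical effects.

The integral action controller (IAC) of Ferguson, Donaire, Ortega and Middleton [2] rejects matched and unmatched disturbances and preserves the pH structure. It requires all the actuated rows of both matrices, and [2, R8] identifies the dependence on the damping as a drawback. It also requires a square disturbance regressor that is sign definite at every state. For constant matched disturbances, the same authors later replaced the damping by a known constant bound on its actuated block, keeping the interconnection blocks in the controller [3].

We show that, for matched disturbances, neither matrix and no bound on either is needed. The idea is to let the disturbance estimate drift slowly through the whole parameter space, and to stiffen the integrator whenever the energy rises. Drift in a wrong direction then raises the energy by only a summable amount, while each passage near the true parameter recovers the undisturbed motion.

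Section II formulates the problem and Section III relates it to earlier work. Section IV introduces the controllers, and Section V proves the stability and impossibility results. Section VI treats mechanical systems and Section VII concludes.

**Notation.** Plant data are smooth unless stated otherwise, and arguments are dropped when clear. We write $\tilde\theta:=\hat\theta-\theta$. GAS means globally asymptotically stable. For a time-varying system this means Lyapunov stable and globally attractive from each initial time $t_0\ge0$, without uniformity in $t_0$.

## II. PROBLEM FORMULATION

### A. Perturbed system model

With matched disturbances only, the plant is

$$\dot x=f(x)+g(x)(u-d_a),\qquad f:=(J-R)\nabla H,\qquad y:=g^\top\nabla H,\tag{1}$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $J(x)=-J^\top(x)$ and $R(x)=R^\top(x)\ge0$. The input matrix $g$ is arbitrary.

When an unmatched disturbance is present we take, as in [2], $x=\operatorname{col}(x_a,x_u)$ and $g=\operatorname{col}(I_m,0)$, and we subtract $d_u$ from $\dot x_u$. Partition $J$ and $R$ accordingly and put

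$$y_a:=\nabla_{x_a}H,\qquad y_u:=\nabla_{x_u}H,\qquad B:=J_{au}+R_{au}.$$

The unmatched disturbance has the form $d_u=B^\top\bar d_u$ of [2], with $\bar d_u\in\mathbb R^m$ constant and unknown. The plant then reads

$$\begin{aligned}\dot x_a&=By_u+u-\Delta,\\ \dot x_u&=-B^\top(y_a+\bar d_u)+(J_{uu}-R_{uu})y_u,\end{aligned}\tag{2}$$

where $\Delta:=d_a-(J_{aa}-R_{aa})y_a+2R_{au}y_u$.

### B. Assumptions

The first two assumptions concern (1).

**Assumption 1.** $H$ is radially unbounded, $H(x^\star)=0$, and $H>0$ elsewhere. The point $x^\star$ is GAS for $\dot x=f(x)$.

**Assumption 2.** $d_a=G(x)\theta$, with $G:\mathbb R^n\to\mathbb R^{m\times p}$ known and $\theta\in\mathbb R^p$ constant and unknown.

The other two concern (2).

**Assumption 3.** The function $\mathbf H:=H+x_a^\top\bar d_u$ is radially unbounded and has a unique global minimizer $\bar x$. Every bounded solution of (2) with $u=\Delta$, along which $y_a$ is constant and $R_{uu}y_u=0$, converges to $\bar x$.

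**Assumption 4.** $\Delta=\Delta_0(x)+G(x)\theta+r(t,x)$, where $|r(t,x)|\le\bar r\,\delta(x)$. The smooth functions $\Delta_0$, $G$ and $\delta\ge1$ are known. The constants $\theta\in\mathbb R^p$ and $\bar r\ge 0$ are unknown, as is $r$, which is continuous and locally Lipschitz in $x$.

These assumptions follow from those that give global asymptotic stability in [2].

**R1.** In [2], $p=m$ and $G$ is sign definite everywhere. This implies Assumption 2 and the rank conditions used below. It also implies Assumption 4 with $r=0$ and $\Delta_0=2R_{au}y_u-(J_{aa}-R_{aa})y_a$.

**R2.** Under the damping condition of [2], an undisturbed solution with $\dot H\equiv0$ has $y_a=0$ and $R_{au}y_u=0$. With the integrator held at its equilibrium value, it solves the closed loop of [2] with $Y_a\equiv0$. By LaSalle's principle, the hypotheses of [2, Prop. 2(ii)–(iii)] therefore imply Assumption 1.

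**R3.** Likewise, a solution of the kind described in Assumption 3 solves the closed loop of [2] with $Y_u\equiv0$, once the integrator is held at $K_iw_c=\bar d_a-y_a$. Hence the hypotheses of [2, Props. 3–4, (ii)–(iii)] imply Assumption 3.

### C. Problem statement

For (1), find a controller independent of $J$, $R$ and $\theta$ that ensures $x\to x^\star$ and, when $\theta$ is identifiable at $x^\star$, makes the closed loop GAS. For (2), find a controller that ensures $x\to\bar x$, and hence $y_u\to0$, using no part of $J-R$ other than $B$ and the data of Assumption 4.

## III. PREVIOUS WORK AND CONTRIBUTIONS OF THE PAPER

### A. Integral action for pH systems

Integrating the passive output requires no model [1], but it need not regulate the state [4]. For a mass on a spring, the integrator acts as a second spring and leaves a line of equilibria.

The designs in [2], [3] overcome this with model information. Later work covers asymptotically stable nonlinear plants [5], disturbances generated by exosystems [6], state-dependent disturbances in mechanical systems [7], [8], and multisinusoidal disturbances with unknown frequencies [9]. These designs also use a model of the plant. To our knowledge, [3] is the closest result on unknown damping.

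### B. Control with little model information

Our first controller draws on three known ideas: dense search in parameter space [10], leakage in the adaptation law [11], and adaptation from the scalar Lyapunov equation [12]. Extremum seeking also stabilizes unknown plants from measured values of a Lyapunov function [13]. That result is semiglobal and practical, and it needs a strong control Lyapunov function. Here $H$ is only a weak Lyapunov function.

Our second controller uses the cross term between plant and controller from [2]. It adds a stable filter of the net input to the passive output, as in [9], and uses standard nonlinear damping [14]. The first impossibility result is a degree argument in the tradition of [15], [16].

### C. Contributions of the paper

**C1.** Proposition 3 gives the global conclusion of [2, Prop. 2] and of [3] with no information about $J$ or $R$. Sign definiteness of $G$ is replaced by a rank condition at one point, which is not needed for convergence of $x$. The input matrix need not be constant or involutive.

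**C2.** Proposition 4 gives the global conclusion of [2, Props. 3–4] with the same relaxation of $G$, by a time-invariant controller with a pH closed loop. With a growing gain, it gives convergence and a bounded control for every matched uncertainty of known growth.

**C3.** Proposition 5 shows that C1 cannot be achieved by locally Lipschitz time-invariant feedback, even when $J$ is known. It also shows that no continuous controller extends C1 to unmatched disturbances.

## IV. NEW CLOSED-LOOP PORT-HAMILTONIAN STRUCTURES

### A. A controller that uses neither $J$ nor $R$

Let $\Gamma:[0,\infty)\to\mathbb R^p$ be the unit-speed polygonal path that starts at the origin and visits an enumeration of $\mathbb Q^p$ in order. We use only two of its properties:

- $\Gamma(0)=0$ and $\Gamma$ is 1-Lipschitz;
- there are $s_j\to\infty$ with $\Gamma(s_j)\to\theta$.

Define the functions of time

$$\tau:=\log(t+4),\quad \eta:=\frac1{t+4},\quad \kappa:=\sqrt\eta,\quad \gamma:=(t+4)^4,\quad \vartheta:=\Gamma(\sqrt\tau).$$

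They satisfy $\tau>1$, $\dot\tau=\eta$, $|\dot\kappa|\le\kappa\le1$, $\dot\gamma\le\gamma$ and $|\vartheta|^2\le\tau$.

The controller has state $(\hat\theta,c)\in\mathbb R^p\times\mathbb R$ and is given by

$$\begin{aligned}u&=G\hat\theta-u_p,\\ \dot{\hat\theta}&=-G^\top e-\sigma(\hat\theta-\vartheta),\\ \dot c&=H-c,\end{aligned}\tag{3}$$

where

$$z:=\max\{H-c,0\},\quad e:=(1+\gamma z)y,\quad u_p:=\frac{\kappa e}{\sqrt{1+|e|^2}},\quad \sigma:=\frac{\eta H}{1+H}.$$

The closed loop is continuous in $t$ and locally Lipschitz in the state.

**Proposition 1.** Let $H\ge0$, let Assumption 2 hold, and define

$$W:=H+\tfrac12|\tilde\theta|^2+\tfrac\gamma2z^2 .$$

The closed loop (1), (3) satisfies

$$\begin{bmatrix}\dot x\\ \dot{\hat\theta}\end{bmatrix}=\begin{bmatrix}\dfrac{J-R}{1+\gamma z}-\dfrac{\kappa gg^\top}{\sqrt{1+|e|^2}}&gG\\[2mm]-G^\top g^\top&-\sigma I\end{bmatrix}\begin{bmatrix}\nabla_xW\\ \nabla_{\hat\theta}W\end{bmatrix}+\begin{bmatrix}0\\ \sigma(\vartheta-\theta)\end{bmatrix}\tag{4}$$

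and

$$\dot W\le-e^\top u_p-\tfrac\gamma2z^2-\tfrac\sigma2|\tilde\theta|^2+\tfrac\sigma2|\vartheta-\theta|^2.\tag{5}$$

*Proof.* The function $W$ is $C^1$, with $\nabla_xW=(1+\gamma z)\nabla H$ and $\nabla_{\hat\theta}W=\tilde\theta$. Thus $e=g^\top\nabla_xW$, and (4) follows by substitution.

The dependence of $W$ on $t$ and $c$ contributes $(\dot\gamma/2-\gamma)z^2\le-\gamma z^2/2$ to $\dot W$. The dependence on $x$ and $\hat\theta$ contributes at most $-e^\top u_p-\sigma|\tilde\theta|^2+\sigma\tilde\theta^\top(\vartheta-\theta)$. Young's inequality gives (5). ∎

### B. A controller for matched and unmatched disturbances

For the plant (2), let $k(t)\ge1$ be a gain and consider

$$\begin{aligned}u&=\Delta_0+G\hat\theta-k\delta^2e,&\dot{\hat\theta}&=-G^\top e,\\ \dot x_c&=By_u,&\dot\zeta&=By_u+\lambda,\end{aligned}\tag{6}$$

where $x_c,\zeta\in\mathbb R^m$ and now

$$w:=x_a-x_c,\qquad \lambda:=x_a-\zeta,\qquad e:=y_a+w+\lambda.$$

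**Proposition 2.** Let Assumptions 3 and 4 hold, and define

$$\mathbf W:=\mathbf H(x)-\mathbf H(\bar x)+\tfrac12|w-\bar d_u|^2+\tfrac12|\lambda|^2+\tfrac12|\tilde\theta|^2 .$$

With $X:=\operatorname{col}(x_a,x_u,w,\lambda)$ and $N:=\operatorname{col}(I,0,I,I)$, the closed loop (2), (6) is the pH system

$$\begin{bmatrix}\dot X\\ \dot{\hat\theta}\end{bmatrix}=\begin{bmatrix}F_0-k\delta^2NN^\top&NG\\-G^\top N^\top&0\end{bmatrix}\nabla\mathbf W-\begin{bmatrix}Nr\\0\end{bmatrix},\tag{7}$$

where

$$F_0:=\operatorname{diag}\left(\begin{bmatrix}0&B\\-B^\top&J_{uu}-R_{uu}\end{bmatrix},\,0,\,-I\right).$$

Moreover,

$$\dot{\mathbf W}\le-y_u^\top R_{uu}y_u-|\lambda|^2-\tfrac k2\delta^2|e|^2+\frac{\bar r^2}{2k}.\tag{8}$$

*Proof.* The net input is $\nu:=u-\Delta=G\tilde\theta-k\delta^2e-r$. It satisfies

$$\dot x_a=By_u+\nu,\qquad \dot w=\nu,\qquad \dot\lambda=\nu-\lambda.$$

The unknown $\bar d_u$ cancels in $N^\top\nabla_X\mathbf W=(y_a+\bar d_u)+(w-\bar d_u)+\lambda=e$. This gives (7). Inequality (8) follows from $-e^\top r\le\frac k2\delta^2|e|^2+\bar r^2/(2k)$. ∎

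### C. Discussion

**R4.** With $z=0$ and $\sigma=0$, (3) is a saturated proportional-integral law on the passive output. The state $c$ is a running average of the energy, so the factor $1+\gamma z$ acts only while the energy exceeds that average. The leakage $\sigma$ pulls $\hat\theta$ towards the search path and vanishes at $x^\star$.

**R5.** In contrast with [2], the pH form (4) has a Hamiltonian modulated by $t$ and $c$, and an input that tends to zero. The modulation never adds energy. The form (7) is autonomous and unperturbed when $r=0$ and $k$ is constant.

**R6.** The growing gains require exact measurements. We make no claim about noise or convergence rates.

## V. MAIN RESULTS

### A. The case of matched disturbances

**Proposition 3.** Consider (1) and (3) under Assumptions 1 and 2. The following hold for every $J$, $R$ and $\theta$ compatible with these assumptions.

(i) Every solution exists for all future time, and $x(t)\to x^\star$.

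(ii) The equilibrium $(x,\hat\theta,c)=(x^\star,\theta,0)$ is GAS if and only if $g(x^\star)G(x^\star)$ has full column rank. In that case $u$ is bounded and $u-d_a\to0$.

(iii) If a bound on $|\theta|$ is known, $\Gamma$ may be chosen bounded. Then (i) and (ii) remain valid, and $\hat\theta$ and $u$ are bounded without any rank condition.

*Proof of (i).*

*Step 1: the energy is almost monotone.* From (5),

$$\dot W\le\eta(\tau+|\theta|^2).\tag{9}$$

Hence $W\le C^2\tau^2/2$ for any $C>0$ with $C^2\ge2W(t_0)+1+2|\theta|^2$. This bounds $x$ and $\hat\theta$, and thus $c$, on finite intervals. Solutions are therefore forward complete. It also gives

$$z\le\bar z(t):=C\,\frac{\log(t+4)}{(t+4)^2},$$

and $\bar z$ is decreasing and integrable.

Since $-c\le\dot c\le\bar z$, the function $c+\int_t^\infty\bar z$ is nonincreasing and bounded below, and $c$ has a limit $c_\infty\ge0$. From $H\le c+z$ we obtain

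$$H(x(t))\le c(T)+\bar z(T)+\int_T^\infty\bar z\,dt'\qquad(t\ge T\ge t_0).\tag{10}$$

So $x$ is bounded and $\limsup H\le c_\infty$. The identity $|H-c|=2z-\dot c$ gives

$$\int_{t_0}^\infty|H-c|\,dt<\infty.\tag{11}$$

It remains to show that $c_\infty=0$. Suppose instead that $c_\infty>0$.

*Step 2: the search finds $\theta$.* For large $j$, define $a_j<b_j$ by

$$\sqrt{\tau(a_j)}=s_j,\qquad\sqrt{\tau(b_j)}=s_j+s_j^{-1/2}.$$

Then $\vartheta\to\theta$ uniformly on $[a_j,b_j]$, and $\int_{a_j}^{b_j}\eta\,dt\ge2\sqrt{s_j}$.

The function $h(v):=v/(1+v)$ is increasing and 1-Lipschitz on $[0,\infty)$. For large $t$ we have $c\ge c_\infty/2$, so $\sigma\ge\eta\,h(c_\infty/2)-|H-c|$. By (11),

$$\int_{a_j}^{b_j}\sigma\,dt\ge2h(c_\infty/2)\sqrt{s_j}-o(1).$$

Since $0\le\sigma\le1$, inequality (5) implies

$$\dot W\le-\sigma\left(W-H-\tfrac12|\vartheta-\theta|^2\right).\tag{12}$$

On $[a_j,b_j]$ we have $H+\frac12|\vartheta-\theta|^2\le c_\infty+\epsilon_j$ for some positive $\epsilon_j\to0$. Also $W(a_j)\le C^2s_j^4/2$. Integrating (12) gives

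$$W(b_j)\le c_\infty+\epsilon_j+\tfrac12C^2s_j^4\exp\left(-\int_{a_j}^{b_j}\sigma\,dt\right)=c_\infty+o(1).$$

*Step 3: the undisturbed motion is recovered.* The right side of (9) tends to zero. Hence, for each fixed $S>0$, we have $W\le c_\infty+o(1)$ uniformly on $[b_j,b_j+S]$. On these intervals $\tilde\theta$ is uniformly bounded, and so is

$$\dot x=f+gG\tilde\theta-gu_p,\tag{13}$$

because $|u_p|\le\kappa$. By the Arzelà–Ascoli theorem, a subsequence of $x(b_j+\cdot)$ converges locally uniformly on $[0,\infty)$ to a function $\chi$.

By (11), $H(\chi(t))\equiv c_\infty$. Along the subsequence, $\frac12|\tilde\theta|^2\le W-H$ therefore tends to zero uniformly on $[b_j,b_j+S]$. Passing to the limit in the integral form of (13) gives $\dot\chi=f(\chi)$.

Assumption 1 now forces $H(\chi(t))\to0$, a contradiction. Thus $c_\infty=0$ and $x\to x^\star$.

*Proof of (ii).* The point $(x^\star,\theta+\theta_0,0)$ is an equilibrium whenever $g(x^\star)G(x^\star)\theta_0=0$. The rank condition is therefore necessary. Assume that it holds, choose $P$ with $Pg(x^\star)G(x^\star)=I$, and put

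$$\xi:=P(x-x^\star),\qquad L:=W-\kappa\,\tilde\theta^\top\xi .$$

*Step 4: a strict estimate near $x^\star$.* Fix $\epsilon\in(0,1/4]$. There are $\rho\in(0,\epsilon]$ and $T$, independent of the solution, such that each of

$$|\xi|,\quad|G\xi|,\quad\|PgG-I\|,\quad|Pf|+\kappa\|Pg\|,\quad\frac\eta\kappa\left(1+|\vartheta-\theta|^2\right)$$

is at most $\epsilon$ whenever $H(x)\le\rho$ and $t\ge T$. In this region, (3) and (13) give

$$\begin{aligned}\frac d{dt}\left(\kappa\tilde\theta^\top\xi\right)&=\kappa\tilde\theta^\top PgG\tilde\theta+\kappa\tilde\theta^\top P(f-gu_p)+(\dot\kappa-\kappa\sigma)\tilde\theta^\top\xi\\&\qquad-\kappa e^\top G\xi+\kappa\sigma\xi^\top(\vartheta-\theta)\\&\ge\kappa\left[(1-\epsilon)|\tilde\theta|^2-3\epsilon|\tilde\theta|-2\epsilon\right]-\epsilon\,e^\top u_p\\&\ge\kappa\left[\tfrac12|\tilde\theta|^2-5\epsilon\right]-e^\top u_p .\end{aligned}$$

The first inequality uses $\kappa|e|\le e^\top u_p+\kappa$. The second uses $3|\tilde\theta|\le|\tilde\theta|^2+9/4$.

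Subtracting this from (5), and using $H\le\epsilon$, we get $\dot L\le-\kappa(W-7\epsilon)$. Moreover, $|L-W|\le\epsilon|\tilde\theta|\le\epsilon(W+1)$. Therefore

$$\tfrac12W-\epsilon\le L\le2W+\epsilon,\qquad\dot L\le-\tfrac\kappa2(L-15\epsilon).\tag{14}$$

*Step 5: attractivity.* By (i), every solution eventually stays in the region of Step 4. Since $\int^\infty\kappa\,dt=\infty$, (14) gives $\limsup W\le32\epsilon$. As $\epsilon$ is arbitrary, $\hat\theta\to\theta$. Hence $u-d_a=G\tilde\theta-u_p\to0$ and $u$ is bounded. We already know that $c\to0$.

*Step 6: stability.* Fix $t_0$ and $\epsilon$, and consider initial states with $W(t_0)\le1$. One function $\bar z$ serves for all of them. Increase $T\ge t_0$ until $\bar z(T)+\int_T^\infty\bar z\,dt\le\rho/2$.

By continuous dependence, solutions starting close enough to the equilibrium satisfy $W\le\epsilon$ and $|c|\le\rho/2$ on $[t_0,T]$. By (10), they satisfy $H\le\rho$ for all $t\ge T$. Then (14) gives $L\le15\epsilon$ and $W\le32\epsilon$ for all $t\ge T$. Finally, $\dot c=H-c$ gives $|c|\le\rho\le\epsilon$. This proves stability.

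*Proof of (iii).* Let $\Gamma$ enumerate only the rational points of an open ball containing $\theta$. Both properties of $\Gamma$ are retained. Since $H$ and $\vartheta$ are bounded, (12) bounds $W$, and hence $\hat\theta$ and $u$. ∎

### B. The case of matched and unmatched disturbances

**Proposition 4.** Consider (2) and (6) under Assumptions 3 and 4. Take either $k=1$, in which case we require $\bar r=0$, or $k=(t+4)^2$, in which case $\bar r$ is arbitrary.

(i) All closed-loop states are bounded, $x\to\bar x$ and $y_u\to0$.

(ii) If $k=1$ and $\bar r=0$, the equilibrium $(x,w,\lambda,\hat\theta)=(\bar x,\bar d_u,0,\theta)$ is stable and $u-\Delta\to0$. It is GAS if and only if $G(\bar x)$ has full column rank.

(iii) The control $u$ is bounded in both cases.

*Proof.* In both cases $\bar r^2/k$ is integrable. By (8), the states are bounded and $\mathbf W$ has a limit $\mathbf W_\infty$. The functions $|\lambda|^2$, $|e|^2$ and $y_u^\top R_{uu}y_u$ are integrable.

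Take any sequence $t_j\to\infty$ and shift time by $t_j$. The variables $\zeta$, $x_u$, $x_c$ and $\hat\theta$ have bounded derivatives, because $u$ does not enter their equations. Along a subsequence, their shifts converge locally uniformly to $\chi_a$, $\chi_u$, $\chi_c$ and $\theta_\infty$. Along a further subsequence, the shifts of $\lambda$, $e$ and $y_u^\top R_{uu}y_u$ tend to zero almost everywhere. Since $x_a=\zeta+\lambda$, the shifts of $x$ tend to $\chi:=\operatorname{col}(\chi_a,\chi_u)$ almost everywhere.

Apply dominated convergence to the integral equations. It shows that $\theta_\infty$ is constant, that $\dot\chi_a=\dot\chi_c=(By_u)(\chi)$, and that $\chi_u$ obeys the second equation of (2). Thus $\chi$ is a bounded solution of (2) with $u=\Delta$, and $w_\infty:=\chi_a-\chi_c$ is constant. Along $\chi$ we have $y_a=-w_\infty$ and $R_{uu}y_u=0$.

By Assumption 3, $\chi(t)\to\bar x$, and so $w_\infty=-y_a(\bar x)=\bar d_u$. Passing to the limit in $\mathbf W$ gives, for almost every $t$,

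$$\mathbf W_\infty=\mathbf H(\chi(t))-\mathbf H(\bar x)+\tfrac12|\theta_\infty-\theta|^2 .$$

Letting $t\to\infty$ yields $\mathbf W_\infty=\frac12|\theta_\infty-\theta|^2$. Since $\hat\theta(t_j)\to\theta_\infty$, the other nonnegative terms of $\mathbf W(t_j)$ tend to zero along the subsequence. The sequence $t_j$ was arbitrary, so $(x,w,\lambda)\to(\bar x,\bar d_u,0)$. This proves (i).

For (ii), $\mathbf W$ is positive definite and nonincreasing, which gives stability. The signal $\nu=\dot w$ is uniformly continuous and $w$ converges. Barbalat's lemma gives $\nu\to0$. Since $e\to0$, we obtain $G(x)\tilde\theta\to0$. Full column rank of $G(\bar x)$ then implies $\hat\theta\to\theta$. If the rank is deficient, the equilibrium is not isolated.

Claim (iii) is immediate for $k=1$. For $k=(t+4)^2$, put $v:=ke$. Because the states are bounded,

$$\dot e=A\nu+O(1),\qquad\nu=-\delta^2v+O(1),\qquad A:=\nabla^2_{x_a}H+2I .$$

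As $\bar x$ minimizes $\mathbf H$ and $x\to\bar x$, we have $A\ge I$ for large $t$. Using $\dot k/k\le k/2$ and $\delta\ge1$, we obtain

$$v^\top\dot v\le k\left(-\tfrac12|v|^2+C'|v|\right)$$

for large $t$ and some constant $C'$. Hence $v$ and $u$ are bounded. ∎

**R7.** If Assumption 1 or 3 holds only near the minimizer, Propositions 3(ii) and 4(ii) give local asymptotic stability under their rank conditions. Indeed, (10) in Step 6, or the monotonicity of $\mathbf W$, confines solutions that start close to the equilibrium to a small compact neighbourhood. The remaining arguments use the assumptions only there.

### C. Limits of the two designs

Both obstructions already occur for

$$n=2,\qquad m=1,\qquad H=\tfrac12|x|^2,\qquad g=\operatorname{col}(1,0).$$

We use the following theorem [15, Thm. 52.1]: an asymptotically stable equilibrium of a locally Lipschitz vector field on $\mathbb R^\ell$ has index $(-1)^\ell$.

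**Proposition 5.**

(i) Let $J_{au}=1$ and $d_u=0$. No locally Lipschitz controller $u=\hat u(x,x_c)$, $\dot x_c=F(x,x_c)$ of finite order yields a GAS equilibrium with $x=0$ for every constant $R\ge\operatorname{diag}(1,0)$ and every constant $d_a$.

(ii) Let $d_a=0$ and $\bar d_u=1$. Consider any finite-order controller $u=\hat u(t,x,x_c)$, $\dot x_c=F(t,x,x_c)$ with everywhere defined continuous $\hat u$ and $F$, and any initial state $x_c(0)$. There are smooth $J$ and $R\ge\operatorname{diag}(1,0)$, satisfying Assumptions 1 and 3, for which a closed-loop solution escapes in finite time.

*Proof.* (i) Suppose such a controller exists. We first show that

$$F(x,x_c)=0\ \Longrightarrow\ x=0.\tag{15}$$

Let $F(x,x_c)=0$. The plant has $\dot x_u=-(1+R_{au})x_a-R_{uu}x_u$. If $x_a=0$, take $R=\operatorname{diag}(1,0)$. Otherwise take

$$R=\begin{bmatrix}1+\beta^2&\beta\\ \beta&1\end{bmatrix},\qquad\beta:=-1-\frac{x_u}{x_a}.$$

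In both cases $R$ is admissible and $\dot x_u=0$. Choose $d_a$ so that $\dot x_a=0$. Then $(x,x_c)$ is an equilibrium, so it is the GAS one, and (15) follows.

Now take $R=\operatorname{diag}(1,0)$ and $d_a=0$, and consider the vector fields

$$Z_s:=\operatorname{col}\left(x_u-x_a+\hat u,\;-sx_a,\;F\right),\qquad s\in[0,1].$$

The closed loop is $Z_1$, which has exactly one zero. By (15), every $Z_s$ has the same zero set, so the index of that zero is independent of $s$. It is nonzero for $s=1$. But $Z_0$ takes values in a hyperplane and so has index zero, a contradiction.

(ii) Let $\mathcal B$ be the set of $(t,x_a,x_c)$ with

$$0\le t\le\tfrac14,\qquad|x_a+\tfrac12|\le\tfrac14,\qquad|x_c-x_c(0)|\le\tfrac14 .$$

The function $M(x_u):=\max_{\mathcal B}(1+|\hat u|+|F|)$ is continuous. Choose smooth functions $\phi,\psi\ge1$ of $x_u$ such that $\int_1^\infty M/\phi\,dx_u<1/16$ and $\psi=2x_u$ for $x_u\ge1$. Set

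$$J_{au}=-\phi,\qquad R=\operatorname{diag}(\phi\psi,0).$$

Assumption 1 follows from LaSalle's principle. For Assumption 3, constancy of $x_a$ forces $x_u\equiv0$, and then $x_a=-1$. This is the minimizer of $\mathbf H$.

For $x_u\ge1$ the plant is

$$\dot x_a=-2\phi x_u\left(x_a+\tfrac12\right)+u,\qquad\dot x_u=\phi\,(x_a+1).$$

Start at $x(0)=(-1/2,1)$. While $(t,x_a,x_c)\in\mathcal B$ we have $\dot x_u\ge\phi/4$. Each of $t$, $|x_a+\frac12|$ and $|x_c-x_c(0)|$ is then at most

$$\int_0^tM(x_u)\,dt'\le4\int_1^\infty\frac M\phi\,dx_u<\frac14 .$$

The solution thus never leaves $\mathcal B$. Its maximal interval ends before $t=1/4$, and $x_u\to\infty$. ∎

**R8.** Every plant in Proposition 5(i) has a Hurwitz matrix $J-R$. The single controller (3) with $G=1$ therefore makes all of them GAS. The proposition also shows that the damping bound in [3] cannot be dropped within the class of locally Lipschitz time-invariant controllers.

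## VI. APPLICATION TO MECHANICAL SYSTEMS

After energy shaping, a possibly underactuated mechanical system takes the form

$$\begin{bmatrix}\dot q\\ \dot{\mathbf p}\end{bmatrix}=\begin{bmatrix}0&M^{-1}M_d\\-M_dM^{-1}&J_2-R_d\end{bmatrix}\nabla H+\begin{bmatrix}0\\G_m(q)\end{bmatrix}(u-d_a),$$

where $M$ and $M_d$ are the physical and shaped inertia matrices, $J_2=-J_2^\top$, $R_d\ge0$, and

$$H=\tfrac12\mathbf p^\top M_d^{-1}(q)\mathbf p+V_d(q).$$

This is (1) with $y=G_m^\top M_d^{-1}\mathbf p$. If the undisturbed design satisfies Assumption 1, or its local version in R7, the controller (3) applies directly. It needs neither $J_2$ nor $R_d$, nor the momentum transformation of [2].

As an example, take the fully actuated planar two-link manipulator, with

$$M_d=M,\qquad G_m=I,\qquad J_2=0,\qquad V_d=\tfrac12(q-q^\star)^\top K_p(q-q^\star),\qquad K_p>0.$$

Let $R_d(q,\mathbf p)>0$ be any smooth friction matrix, possibly unbounded. Assumption 1 follows from LaSalle's principle.

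An unknown constant force $\theta$ at the end effector gives $d_a=\mathcal J^\top(q)\theta$, where $\mathcal J$ is the manipulator Jacobian. Its determinant is proportional to $\sin q_2$, so the regressor is not sign definite and [2] does not apply. The disturbance is not constant and no friction bound is available, so [3] does not apply either.

Proposition 3 gives $(q,\mathbf p)\to(q^\star,0)$ for every target. When $\sin q_2^\star\ne0$, the closed loop is GAS and $\hat\theta$ converges to the force.

## VII. CONCLUSION

For a globally asymptotically stable pH system with a radially unbounded Hamiltonian, the energy, the passive output and the regressor suffice to regulate the state under a linearly parameterized matched disturbance. A rank condition at the equilibrium then gives global asymptotic stability. Within the controller classes of Proposition 5, this requires time variation, and unmatched disturbances require some model information. Proposition 4 identifies information that is sufficient for them, while retaining the minimum and detectability conditions of [2]. We do not know whether the growing gain in (3) can be avoided.
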